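# On the level crossings of spiked sample covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an $M\times M$ sample covariance matrix built from $N$ samples, whose population covariance matrix has $r$ spikes in arbitrary deterministic directions. We freeze the randomness and ask for which spike strengths the matrix has a multiple eigenvalue. We assume independent entries with subexponential tails, and $M/N\to\phi\in(0,\infty)\setminus\{1\}$. For each $m\ge2$ we take $r$ to be the codimension of an $m$-fold eigenvalue. We prove that the number of $m$-fold crossings is of order $M\wedge N$, and we determine their limiting distribution, which is universal. Given the crossing eigenvalue, the spike strengths follow a product of Cauchy laws, invariant under the reflection $d\mapsto 1/d$ through the BBP transition. For real entries, two spikes and $\phi<1$, there are asymptotically $M/6$ double eigenvalues at which both spikes are subcritical. We also prove, for real entries, that asymptotically two thirds of the nontrivial zeros of an off-diagonal resolvent entry are real.

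## 1. Introduction

This paper concerns the family of sample covariance matrices
$$
Q(\mathbf d)=\Sigma^{1/2}XX^*\Sigma^{1/2},\qquad \Sigma=I_M+\phi^{1/2}\sum_{j=1}^r d_j\mathbf v_j\mathbf v_j^*,\tag{1.1}
$$
indexed by the spike strengths $\mathbf d=(d_1,\dots,d_r)$. Here $X$ is an $M\times N$ random matrix.

For each deterministic $\mathbf d$, the principal components of $Q(\mathbf d)$ were analysed by Bloemendal, Knowles, Yau and Yin [6]. Nearly degenerate eigenvalues play a special role in their work. Overlapping outliers have to be treated as a group, and the law of a single non-outlier eigenvector relies on level repulsion. We ask when eigenvalues are *exactly* degenerate, so that individual principal components are not even defined. For one realization of $X$, how often does this happen as $\mathbf d$ varies, and where?

**1.1. Examples and outline of the problem.** We have two examples in mind.

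(1) Principal component analysis depends on the units of measurement. If the $\mathbf v_j$ are coordinate vectors, then varying $\mathbf d$ amounts to changing the units of $r$ variables in a fixed data set. We are then counting the choices of units at which principal components collide.

(2) Let $X$ be real, $r=2$, and $G(z)=(XX^*-z)^{-1}$. Double eigenvalues arise from the real zeros of $\langle\mathbf v_1,G(z)\mathbf v_2\rangle$. The zeros of a diagonal entry of $G$ are all real, by interlacing. The residues of an off-diagonal entry have both signs, and the number of real zeros is not evident.

By the count of von Neumann and Wigner [26], an $m$-fold eigenvalue has codimension
$$
r=m-1+\beta\binom m2,\tag{1.2}
$$
where $\beta=1$ for real and $\beta=2$ for complex matrices. We always take this number of spikes. Real double eigenvalues correspond to two spikes, and real triple eigenvalues to five.

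**1.2. Definition of model.** Fix $m\ge2$ and $\beta\in\{1,2\}$, and let $\mathbb F$ be $\mathbb R$ or $\mathbb C$ accordingly. We assume that
$$
M/N\to\phi\in(0,\infty)\setminus\{1\},\tag{1.3}
$$
and set $K=M\wedge N$. The entries $X_{i\mu}\in\mathbb F$ are independent and satisfy, for some fixed $\tau>0$ and all $t>0$,
$$
\mathbb EX_{i\mu}=0,\qquad \mathbb E|X_{i\mu}|^2=N^{-1},\qquad \mathbb P\big(\sqrt N|X_{i\mu}|>t\big)\le\tau^{-1}e^{-t^\tau}.\tag{1.4}
$$
For $\beta=2$, their real and imaginary parts are independent with equal variances. The matrix $V=[\mathbf v_1,\dots,\mathbf v_r]\in\mathbb F^{M\times r}$ is deterministic, with orthonormal columns. Each $d_j$ ranges over $\mathcal D=(-\phi^{-1/2},\infty)\setminus\{0\}$. We define
$$
\mathcal C=\big\{(x,\mathbf d)\in(0,\infty)\times\mathcal D^r:\ \dim\ker(Q(\mathbf d)-x)\ge m\big\}.
$$
A *crossing* is an isolated point of $\mathcal C$. Since discrete entries are allowed, $\mathcal C$ may have other connected components, but we shall see that there are few.

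The $K$ nontrivial eigenvalues $\lambda_1\ge\dots\ge\lambda_K$ of $H=XX^*$ have the asymptotic density
$$
\varrho(x)=\frac{\sqrt{[(x-\gamma_-)(\gamma_+-x)]_+}}{2\pi(\phi\wedge1)\,x},\qquad\gamma_\pm=(1\pm\phi^{1/2})^2.\tag{1.5}
$$
For $x\in(\gamma_-,\gamma_+)$ we write $x=1+\phi+2\phi^{1/2}\cos\vartheta$ with $\vartheta\in(0,\pi)$, and set
$$
p_x(d)=\frac1\pi\,\frac{\sin\vartheta}{1-2d\cos\vartheta+d^2}.\tag{1.6}
$$
This is the Cauchy density with parameter $e^{i\vartheta}$, that is, the harmonic measure of $\mathbb R$ seen from $e^{i\vartheta}$.

**1.3. Sketch of behaviour of the crossings.** By interlacing, varying a spike moves a bulk eigenvalue by at most about one level spacing. We therefore expect a bounded number of crossings per eigenvalue. Crossings should be most frequent where the eigenvalues move fastest, and the velocity of an eigenvalue is governed by the overlap of its eigenvector with $\mathbf v_j$.

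It was discovered in [6] that non-outlier eigenvectors are biased towards nearly critical spikes. The bias is controlled by $((d_j-1)^2+\kappa)^{-1}$, where $\kappa$ is the rescaled distance to the edge [6, Theorems 2.17 and 2.20]. The denominator of (1.6) is $(d-1)^2+d\kappa$, with $\kappa=2-2\cos\vartheta$. Our results show that this bias governs the locations of the crossings. In particular, the crossings among the top $\varepsilon K$ eigenvalues concentrate, for small fixed $\varepsilon$, at distance of order $\varepsilon^{1/3}$ from the BBP point $(1,\dots,1)$.

**1.4. Summary of previous related results.** The BBP transition was established in [2]. Later results on the eigenvectors of spiked models include the law of the outlier eigenvectors [3] and the critical regime [4]. Like [6], these works concern deterministic spike strengths, at which exact crossings are not seen.

Densities of degeneracies were computed for Gaussian matrix fields by Wilkinson and Austin [29] and Walker and Wilkinson [28], and recently for chiral fields in [25]. Breiding, Kozhasov and Lerario [9] computed the volume of the set of symmetric matrices with a repeated eigenvalue. Crossings of random pencils in the complex plane are studied in [18, 23, 24]. All of these perturbations have full rank.

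For finite rank, the relevant object is a corner of the resolvent, which in scattering theory is called the $K$-matrix. Its link to the circular ensembles is due to Brouwer [10], and the law of the associated time-delay matrix was found in [11]. Its scalar scaling limit was studied by Aizenman and Warzel [1] and by Najnudel and Virág [21]. We know of no previous asymptotic formula for the number of crossings in a finite-rank family, even for Gaussian $X$.

**1.5. Overview of results.** Our main result, Theorem 2.1, is a law of large numbers for the crossings, for every multiplicity and both symmetry classes. Theorem 2.3 answers the question in Example (2). Both are statements at leading order in $K$, and give no information on a fixed number of top eigenvalues.

The proof has three main ingredients.

1. *Counting complex roots.* The crossing eigenvalues are real roots of one polynomial. Local convergence gives only a lower bound on their number, since roots could accumulate in rare regions of the spectrum. We show that the real and complex roots visible in the local limit exhaust the degree. This turns the lower bound into an equality, without any anticoncentration estimate on $X$.

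2. *A homogeneous model.* The circular ensembles have the same local limit. There the expected number of crossings follows from the area formula, in the spirit of [9, 29].

3. *The joint law of eigenvalues and eigenvectors in the bulk.* In [6, Theorem 8.3] this law is obtained for indices up to $K^{1-\tau}$. For the eigenvectors of Wigner matrices, see [8, 20]. We need only an energy-averaged version, for which we give a short proof.

**Conventions.** We write $A\prec B$, or $A=O_\prec(B)$, if $\mathbb P(|A|>N^\varepsilon B)\le N^{-D}$ for all fixed $\varepsilon,D>0$ and large $N$. The symbol $o_{\mathbb P}(1)$ denotes convergence to zero in probability. We denote by $\mathcal S_k$ the real vector space of self-adjoint $k\times k$ matrices over $\mathbb F$, with the Hilbert–Schmidt norm. Thus $\dim\mathcal S_m=r+1$; note also that $r\ge m$. A standard Gaussian vector $\mathbf g\in\mathbb F^k$ satisfies $\mathbb E\mathbf g\mathbf g^*=I_k$, and is circular if $\beta=2$.

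## 2. Results

For $\mathbf g_1,\dots,\mathbf g_r\in\mathbb F^m$, let $J(\mathbf g_1,\dots,\mathbf g_r)$ be the volume of the parallelepiped in $\mathcal S_m$ spanned by $I_m,\mathbf g_1\mathbf g_1^*,\dots,\mathbf g_r\mathbf g_r^*$. Abbreviate $\Gamma_j=\Gamma(1+\beta j/2)$ and define
$$
c_{m,\beta}=\delta_{m,\beta}\;\mathbb EJ(\mathbf g_1,\dots,\mathbf g_r),\qquad 
\delta_{m,\beta}=\frac1{m!}\Big(\frac{\pi\beta^2}2\Big)^{\beta m(m-1)/4}\prod_{j=1}^m\frac{\Gamma_{j-1}\Gamma_j}{\Gamma_{j+m-1}},\tag{2.1}
$$
where the $\mathbf g_j$ are independent standard Gaussian vectors. Since rank-one matrices span $\mathcal S_m$, we have $c_{m,\beta}>0$.

**Theorem 2.1 (Law of the crossings).** *Under the assumptions of Section 1.2, for any bounded continuous function $h$ on $(0,\infty)\times\mathcal D^r$ we have*
$$
\frac1K\sum_{\text{crossings }(x,\mathbf d)}h(x,\mathbf d)\ \longrightarrow\ c_{m,\beta}\int\mathrm dx\,\varrho(x)\int_{\mathcal D^r}\mathrm d\mathbf d\ h(x,\mathbf d)\prod_{j=1}^rp_x(d_j)
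$$
*in probability. The number of other connected components of $\mathcal C$ is $o_{\mathbb P}(K)$. For double eigenvalues,*
$$
c_{2,1}=\frac23,\qquad c_{2,2}=\frac{\pi^2}{12}.\tag{2.2}
$$

The law (1.6) is invariant under $d\mapsto1/d$. It gives mass $1/2$ to $(-1,1)$, and mass $(\pi-\vartheta)/2\pi$ to each of $(0,1)$ and $(1,\infty)$. We deduce the following.

**Corollary 2.2 (Subcritical and supercritical spikes).** *Under the assumptions of Section 1.2, the following hold.*

(i) *If $\phi<1$, the number of crossings with all $|d_j|<1$ is $(2^{-r}c_{m,\beta}+o_{\mathbb P}(1))M$. For real double eigenvalues this is $(1/6+o_{\mathbb P}(1))M$.*

(ii) *Prescribe for each $j$ whether $0<d_j<1$ or $d_j>1$. Each of the resulting $2^r$ regions contains the same number of crossings, up to $o_{\mathbb P}(K)$.*

For real double eigenvalues, the density of the crossings in the $(d_1,d_2)$-plane is piecewise rational. It is computed in Appendix A.

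**Theorem 2.3 (Real zeros of a resolvent entry).** *Let $X$ be real and satisfy (1.3) and (1.4), and let $\mathbf v_1,\mathbf v_2\in\mathbb R^M$ be deterministic and orthonormal. Then the polynomial*
$$
\langle\mathbf v_1,G(z)\mathbf v_2\rangle\det(H-z)
$$
*has $(1+o_{\mathbb P}(1))K$ nonzero roots, of which $(2/3+o_{\mathbb P}(1))K$ are real.*

**Remark 2.4.** There is a real zero between any two consecutive poles whose residues have the same sign. This accounts for about $K/2$ zeros. The remaining $K/6$ come in pairs, and cannot be detected from the signs.

## 3. Preliminaries

**3.1. Known results on $H$.** Let $s(z)$ be the Stieltjes transform of the Marchenko–Pastur law with ratio $M/N$, including its atom at zero. For $x\in(\gamma_-,\gamma_+)$, its explicit form gives
$$
s(x+i0)\ \longrightarrow\ -\frac1x\Big(1+\frac1{\phi^{1/2}e^{i\vartheta}}\Big).\tag{3.1}
$$

**Theorem 3.1** ([5]; see also [6, Theorems 3.2, 3.4 and 3.5]). *The following hold uniformly in deterministic unit vectors $\mathbf v,\mathbf w$.*

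(i) *If $\operatorname{Re}z$ lies in a compact subset of $(\gamma_-,\gamma_+)$ and $N^{-1+\varepsilon}\le\eta=\operatorname{Im}z\le1$, then*
$$
\langle\mathbf v,G(z)\mathbf w\rangle-s(z)\langle\mathbf v,\mathbf w\rangle\prec(N\eta)^{-1/2}.
$$
*On a small fixed circle around the origin, the left-hand side is $O_\prec(N^{-1/2})$.*

(ii) *The left and right singular vectors of $X$ associated with $\lambda_1,\dots,\lambda_K$ have components $O_\prec(N^{-1/2})$ in any deterministic direction.*

(iii) *The eigenvalue $\lambda_a$ lies within $O_\prec\big(N^{-2/3}(a\wedge(K+1-a))^{-1/3}\big)$ of its classical location.*

Let $\mathrm{Sine}_\beta$ be the scaling limit, with unit density, of the circular orthogonal ($\beta=1$) or unitary ($\beta=2$) ensemble. Its explicit correlation functions [17] show that it is simple, stationary and mixing, and that its truncated two-point function is integrable. In particular,
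$$
\operatorname{Var}\sum_a\psi(\xi_a)\le C\|\psi\|_{L^2}^2\tag{3.2}
$$
for its points $\xi_a$.

**Theorem 3.2** (Bulk universality [22], building on [15]). *Let $E$ have density $\varrho$ and be independent of $X$. Then, jointly with $E$, the points $K\varrho(E)(\lambda_a-E)$ converge in distribution to a $\mathrm{Sine}_\beta$ process independent of $E$.*

In [22] this is stated as the asymptotic agreement of the energy-averaged correlation functions with those of the Gaussian case. For the Gaussian limit, see [17, 19].

**3.2. A polynomial that detects crossings.** For $A\in\mathcal S_r$ define
$$
\mathcal T(A)=\{\mathbf t\in\mathbb R^r:\ \dim\ker(A-\operatorname{diag}\mathbf t)\ge m\}.
$$

**Lemma 3.3.** *There exist a nonzero homogeneous real polynomial $P$ on $\mathcal S_r$, depending only on the off-diagonal entries, and a closed semialgebraic set $\mathcal Z\subset\mathcal S_r$ of codimension at least two, with the following properties.*

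(i) *If $\mathcal T(A)\neq\emptyset$ then $P(A)=0$.*

(ii) *On $\{P=0\}\setminus\mathcal Z$ we have $\nabla P\ne0$, and $\mathcal T(A)$ is a finite set of locally constant cardinality that depends continuously on $A$.*

(iii) *Write $P(A+u\mathbf q\mathbf q^*)=\sum_{k=0}^\ell u^kP_k(A,\mathbf q)$ with $P_\ell\not\equiv0$. Then $\ell\ge1$, and $P_\ell(A,\mathbf q)=0$ whenever*
$$
\dim\ker\begin{pmatrix}A-\operatorname{diag}\mathbf t&\mathbf q\\ \mathbf q^*&0\end{pmatrix}\ge m\quad\text{for some }\mathbf t\in\mathbb R^r.\tag{3.3}
$$

*Proof.* The matrices of corank at least $m$ have codimension $r+1$ in $\mathcal S_r$. Their off-diagonal parts therefore form a semialgebraic cone of positive codimension among the off-diagonal matrices. Let $P$ be a nonzero squarefree homogeneous polynomial vanishing on this cone. This gives (i).

The set $\{(A,\mathbf t):\mathbf t\in\mathcal T(A)\}$ has dimension $\dim\mathcal S_r-1$. By Hardt's theorem [7, Theorem 9.3.2], $\{P=0\}$ splits into finitely many semialgebraic pieces over which the projection $(A,\mathbf t)\mapsto A$ is trivial. Over the pieces of codimension one the fibres must be finite. Let $\mathcal Z$ consist of the frontiers of these pieces, the closures of the other pieces, and $\{P=\nabla P=0\}$. The last set has codimension at least two because $P$ is squarefree. This gives (ii).

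If $\ell=0$ then $P$ is invariant under all rank-one shifts, and hence constant, which is false. Next, write the matrix in (3.3) as $YSY^*$, where $Y$ has $r+1-m\ge1$ columns and $S$ is a diagonal matrix of signs. Perturbing the last row of $Y$, we approximate it by matrices of corank at least $m$ with border $\mathbf q'$ and corner $-\varepsilon\neq0$. By Schur's formula and (i),
$$
\varepsilon^\ell P(A+\varepsilon^{-1}\mathbf q'\mathbf q'^*)=0.
$$
Taking the limit gives (iii). ∎

For real double eigenvalues we may take $P(A)=A_{12}$ and $\ell=1$. For real triple eigenvalues we may take the pentad of classical factor analysis [14].

The minors of a matrix that depends on $r$ parameters through rank-one terms are affine in each parameter. Hence $\mathcal T(A)$, and the slices $\{\mathbf d:(x,\mathbf d)\in\mathcal C\}$ (consider $X^*\Sigma X-x$), are each cut out by a single polynomial of degree at most $2r$. By [7], the number of their connected components is bounded by a constant $C_0$ depending only on $r$.

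**3.3. Identities for the eigenvalues.** Let $\boldsymbol\zeta_a$ be the unit eigenvectors of $H$, and set $\mathbf q_a=\sqrt M\,V^*\boldsymbol\zeta_a$. With $n=K$, the function $W=\frac MKV^*GV$ has the form
$$
W(z)=\frac1n\sum_{a=1}^n\frac{\mathbf q_a\mathbf q_a^*}{\lambda_a-z}-\frac Zz,\tag{3.4}
$$
where $Z\ge0$ is the contribution of the trivial eigenvalues. For any function of the form (3.4), define
$$
F(z)=P(W(z))\,z^{\ell r}\prod_{a=1}^n(\lambda_a-z)^\ell .\tag{3.5}
$$
Here $P$ is extended to the complexification of $\mathcal S_r$. Since $Z$ is a sum of $r$ matrices of rank at most one, $F$ is a real polynomial of degree at most $\ell(n+r)$.

The following is a version of [6, Lemma 3.10] with multiplicities.

**Lemma 3.4.** *Let $x>0$ and $\mathbf d\in\mathcal D^r$, and set*
$$
t_j=-\frac M{Kx}\Big(1+\frac1{\phi^{1/2}d_j}\Big).\tag{3.6}
$$
*If $x$ is not an eigenvalue of $H$, then $(x,\mathbf d)\in\mathcal C$ if and only if $\mathbf t\in\mathcal T(W(x))$. If $(x,\mathbf d)\in\mathcal C$ and $x$ is not a multiple eigenvalue of $H$, then $F(x)=0$.*

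*Proof.* Let $\hat V=\sqrt{M/K}\,V$, and consider
$$
\begin{pmatrix}-\operatorname{diag}\mathbf t&\hat V^*\\ \hat V&x-H\end{pmatrix}.
$$
Its two Schur complements are $x\Sigma^{-1}-H=\Sigma^{-1/2}(x-Q)\Sigma^{-1/2}$ and $W(x)-\operatorname{diag}\mathbf t$. This proves both claims when $x$ is not an eigenvalue of $H$.

If $x=\lambda_a$ is simple, we eliminate all eigenvectors of $H$ except $\boldsymbol\zeta_a$. We obtain (3.3) with $\mathbf q=\mathbf q_a/\sqrt n$, and with $A$ the value of (3.4) at $x$ without its $a$-th term. Since $F(x)$ is a multiple of $P_\ell(A,\mathbf q)$, it vanishes. ∎

## 4. The limiting function

Let $(\xi_a)$ be a $\mathrm{Sine}_\beta$ process, with independent standard Gaussian marks $\mathbf g_a\in\mathbb F^r$. This marked process is mixing. We record it as the pair of measures $\Xi=(\sum_a\delta_{\xi_a},\sum_a\mathbf g_a\mathbf g_a^*\delta_{\xi_a})$, with the vague topology. Define
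$$
\mathcal W(z)=\frac1\pi\lim_{R\to\infty}\sum_{|\xi_a|\le R}\frac{\mathbf g_a\mathbf g_a^*}{\xi_a-z},\qquad f(z)=P(\mathcal W(z)).
$$
By (3.2), the limit exists in $L^2$ for $\operatorname{Im}z>0$, commutes with real translations, and satisfies
$$
\mathbb E\|\mathcal W(z)-iI_r\|^2\le C/\operatorname{Im}z.\tag{4.1}
$$
The series for $\mathcal W(z)-\mathcal W(i)$ converges absolutely, so $\mathcal W$ is meromorphic on $\mathbb C$.

**Lemma 4.1.** (i) *Almost surely, $f$ has a pole of order exactly $\ell$ at each $\xi_a$, and each real zero $\xi$ of $f$ is simple and satisfies $\mathcal W(\xi)\notin\mathcal Z$.*

(ii) *The real zeros of $f$ have a finite intensity $\alpha$. As $L\to\infty$, the number of nonreal zeros in $(0,L)+i(-L,L)$ is at least $(\ell-\alpha-o_{\mathbb P}(1))L$.*

*Proof.* (i) Condition on the points and on all but $r$ marks, and collect the remaining marks in an $r\times r$ matrix $g$. For real $\xi$ that is not a pole, $\mathcal W(\xi)$ equals $gS(\xi)g^*$ plus a fixed matrix, where $S(\xi)$ is real, diagonal and invertible. At invertible $g$, the map $g\mapsto gS(\xi)g^*$ is a submersion into $\mathcal S_r$.

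By the parametric transversality theorem, the curve $\xi\mapsto\mathcal W(\xi)$ is almost surely transversal to $\{P=0\}\setminus\mathcal Z$ and to the finitely many smooth strata of $\mathcal Z$. It therefore misses $\mathcal Z$, and the real zeros of $f$ are simple.

Let $\mathcal W^{(a)}$ be $\mathcal W$ without its $a$-th term. The same submersion shows that $(\mathcal W^{(a)}(\xi_a),\mathbf g_a)$ has a density, given the points. Hence $P_\ell(\mathcal W^{(a)}(\xi_a),\mathbf g_a)\ne0$, and the pole has order $\ell$.

(ii) We claim that for $z=x+i\eta$,
$$
\mathbb E\big|\log|f(z)|\big|\le C\big(1+\big|\log|\eta|\big|\big).\tag{4.2}
$$
The positive part is bounded using (4.1). For the negative part, let $\xi_1,\dots,\xi_r$ be the points closest to $x$, and let $R$ be their largest distance to $x$. By (3.2), $\mathbb E\log(1+R)<\infty$.

Regard $f(z)$ as a polynomial in the real coordinates of $\mathbf g_1,\dots,\mathbf g_r$. Its homogeneous part of top degree is
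$$
P\bigg(\sum_{a\le r}\frac{\mathbf g_a\mathbf g_a^*}{\pi(\xi_a-z)}\bigg).
$$
The polynomial $P(\sum_{a\le r}\mathbf g_a\mathbf g_a^*)$ is nonzero. Hence $f(z)$ has a coefficient of modulus at least $c(R+|\eta|)^{-\deg P}$. The small-ball inequality for Gaussian polynomials [12] now gives (4.2).

For smooth compactly supported $\chi$, Green's formula and (i) yield
$$
\sum_{f(z)=0}\chi(z)-\ell\sum_a\chi(\xi_a)=\frac1{2\pi}\int_{\mathbb C}\log|f|\,\Delta\chi .\tag{4.3}
$$
Together with (4.2), this shows that $\alpha<\infty$.

Now take $\chi(z)=\chi_0(z/L)$, where $0\le\chi_0\le1$ is supported in $(0,1)+i(-1,1)$ and $\int_{\mathbb R}\chi_0\ge1-\varepsilon$. By (4.2), the right-hand side of (4.3) is $O(\log L)$ in $L^1$. So the box contains at least $(\ell(1-\varepsilon)-o_{\mathbb P}(1))L$ zeros. By the ergodic theorem, $(\alpha+o_{\mathbb P}(1))L$ of its zeros are real. Since $\varepsilon$ is arbitrary, the claim follows. ∎

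We define a finite measure $\nu$ on $\mathbb R^r$ by
$$
\int h\,\mathrm d\nu=\mathbb E\sum_{\xi\in[0,1]:\,f(\xi)=0}\ \sum_{\mathbf t\in\mathcal T(\mathcal W(\xi))}h(\mathbf t).
$$

## 5. Counting the crossings

We shall apply the results of this section to two models. Hence $\varrho$ here denotes either (1.5) or the standard Cauchy density, and $W$ is any sequence of random functions of the form (3.4). Let $E$ have density $\varrho$ and be independent of $W$. Set
$$
\xi_a=n\varrho(E)(\lambda_a-E),\qquad\Xi_n=\Big(\sum_a\delta_{\xi_a},\ \sum_a\mathbf q_a\mathbf q_a^*\delta_{\xi_a}\Big).
$$

**Definition 5.1.** The sequence $W$ is *admissible* if the following hold.

(A1) In probability, $\frac1n\sum_a\mathbf q_a\mathbf q_a^*\to I_r$ and $Z\to\zeta I_r$ for some constant $\zeta\ge0$.

(A2) In distribution, $(E,\Xi_n)\to(E,\Xi)$, with $\Xi$ independent of $E$.

We set $w(z)=\int\frac{\varrho(x)\,\mathrm dx}{x-z}-\frac\zeta z$, and write $w(E)$ for its boundary value from above.

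**5.1. Local convergence.** Define
$$
W_E(z)=\frac{W\big(E+z/(n\varrho(E))\big)-\operatorname{Re}w(E)}{\operatorname{Im}w(E)}.
$$
The following lemma is a matrix-valued, energy-averaged analogue of a result of [1].

**Lemma 5.2.** *If $W$ is admissible, there is a coupling under which, almost surely, $(E,\Xi_n)\to(E,\Xi)$ and $W_E\to\mathcal W$ locally uniformly away from the poles of $\mathcal W$.*

*Proof.* Near $E\neq0$, the term $Z/z$ converges to the constant $\zeta/E$. We may therefore suppose that $Z=0$ and $\zeta=0$. For compact $I\subset\{\varrho>0\}$ and $R\ge0$, integration over $E$ gives
$$
\int_I\mathrm dE\,\varrho(E)\sum_{|\xi_a|\ge R}\frac{1+|\mathbf q_a|^2}{1+\xi_a^2}\le\frac{C_I}{1+R}\cdot\frac1n\sum_a(1+|\mathbf q_a|^2).\tag{5.1}
$$
Hence (A1) and (A2) imply that the differences
$$
W_E(z)-W_E(z')=\frac1\pi\sum_a\mathbf q_a\mathbf q_a^*\Big(\frac1{\xi_a-z}-\frac1{\xi_a-z'}\Big)\tag{5.2}
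$$
converge in distribution to those of $\mathcal W$, jointly with $(E,\Xi_n)$.

It remains to identify the additive constant. By (4.1), it suffices to prove that $W(E+i\eta/n)\to w(E)I_r$ in probability, as first $n\to\infty$ and then $\eta\to\infty$. For a unit vector $\mathbf e\in\mathbb F^r$ set
$$
\rho_n(x)=\frac1\pi\operatorname{Im}\langle\mathbf e,W(x+i\eta/n)\mathbf e\rangle .
$$
By (A1), $\int\rho_n\to1$. The ratio $\rho_n(E)/\varrho(E)$ is the Poisson integral of $\sum_a|\langle\mathbf e,\mathbf q_a\rangle|^2\delta_{\xi_a}$ at $i\eta\varrho(E)$. By (A2), (5.1) and (4.1), it tends to $1$ in the double limit. Hence $\mathbb E\int(\varrho-\rho_n)_+\to0$, and so $\|\rho_n-\varrho\|_{L^1}\to0$ in probability.

The difference of the real parts is a constant multiple of the Hilbert transform of $\rho_n-\varrho$. By Kolmogorov's weak-type inequality, it tends to zero in measure. Polarization gives the claim for the matrix $W$.

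Thus $(E,\Xi_n,W_E)$ converges in distribution, with $W_E$ regarded as a holomorphic function on the upper half-plane. Choose a Skorokhod coupling. By (5.2), on compact sets avoiding the poles of $\mathcal W$ we eventually have $\|W_E(z)-W_E(i)\|\le C\operatorname{Im}\operatorname{Tr}W_E(i)$. Vitali's theorem extends the convergence to such sets. ∎

**5.2. The roots of $F$.** We call a real root $x$ of $F$ *regular* if it is simple, $x\notin\{0,\lambda_1,\dots,\lambda_n\}$, and $\mathcal T(W(x))$ is finite. Roots are counted with multiplicity.

**Proposition 5.3.** *Let $W$ be admissible. Then $F\not\equiv0$ with probability tending to one, and the following hold.*

(i) *The number of roots of $F$ that are nonreal or regular is $\ell n+o_{\mathbb P}(n)$, and the number of other roots is $o_{\mathbb P}(n)$. All but $o_{\mathbb P}(n)$ of the $\lambda_a$ are simple.*

(ii) *For bounded continuous $h$ on $\mathbb R\times\mathbb R^r$ we have, in probability,*
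$$
\frac1n\sum_{x\text{ regular}}\ \sum_{\mathbf t\in\mathcal T(W(x))}h(x,\mathbf t)\ \longrightarrow\ \int a_h(E)\varrho(E)\,\mathrm dE,
$$
*where $a_h(E)=\int h\big(E,\operatorname{Re}w(E)\mathbf 1+\operatorname{Im}w(E)\,\mathbf t\big)\,\nu(\mathrm d\mathbf t)$ and $\mathbf 1=(1,\dots,1)$.*

*Proof.* We first describe a general lower bound. Let $\Theta(x)=n\int_{-\infty}^x\varrho$, and define the window $I_E=\{x:0<\Theta(x)-\Theta(E)<L\}$. In the local coordinate at $E$, it converges to $(0,L)$. Since $\Theta(E)$ is uniform on $[0,n]$, a given real number lies in $I_E$ with probability at most $L/n$. Hence, for any finitely supported weight $\omega\ge0$ on $\mathbb C$ that does not depend on $E$,
$$
\frac1n\sum_z\omega(z)\ \ge\ \int\mathrm dE\,\varrho(E)\,S_{n,L},\qquad S_{n,L}=\frac1L\sum_{\operatorname{Re}z\in I_E}\omega(z).
$$
Suppose that, under the coupling of Lemma 5.2, we have $\liminf_nS_{n,L}\ge a(E)-o_{\mathbb P}(1)$ as $L\to\infty$, where $a$ is bounded and continuous. Fatou's lemma gives $\lim_L\limsup_n\mathbb E(a(E)-S_{n,L})_+=0$. Therefore
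$$
\frac1n\sum_z\omega(z)\ \ge\ \int a\varrho-o_{\mathbb P}(1).\tag{5.3}
$$

Applying (5.3) to the simple $\lambda_a$, with $a=1$, gives the last claim of (i).

We now turn to the roots. The function $P(W)$ is a constant multiple of $P(W_E)$ in the local coordinate, and
$$
\mathcal T(W)=\operatorname{Re}w(E)\mathbf 1+\operatorname{Im}w(E)\,\mathcal T(W_E).
$$
By Hurwitz's theorem, each nonreal zero of $f$ is approximated, with its multiplicity, by nonreal roots of $F$. Each real zero of $f$ is simple, so it is approximated by exactly one root of $F$. This root is real, since $F$ is a real polynomial. By Lemmas 4.1(i) and 3.3(ii), it is regular for large $n$, and the associated sets $\mathcal T(W_E)$ converge.

We may assume that $0\le h\le1$. For regular $x$ set
$$
\omega_h(x)=\sum_{\mathbf t\in\mathcal T(W(x))}h(x,\mathbf t)\in[0,C_0].
$$
Let $N_1$ be the number of nonreal roots. Let $N_2$ and $N_3$ be the sums of $\omega_h$ and of $C_0-\omega_h$ over the regular roots. Set all three to zero if $F\equiv0$. From (5.3), Lemma 4.1(ii) and the ergodic theorem we get, up to errors $o_{\mathbb P}(1)$,
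$$
\frac{N_1}n\ge\ell-\alpha,\qquad\frac{N_2}n\ge\int a_h\varrho,\qquad\frac{N_3}n\ge C_0\alpha-\int a_h\varrho .\tag{5.4}
$$

The number of roots that are nonreal or regular is $N_1+(N_2+N_3)/C_0$. By (5.4) it is at least $\ell n-o_{\mathbb P}(n)$. In particular, $\mathbb P(F\equiv0)\to0$. On the other hand, it is at most $\deg F\le\ell(n+r)$. Hence all three bounds in (5.4) are asymptotic equalities, and only $o_{\mathbb P}(n)$ other roots remain. ∎

**5.3. Proof of Theorems 2.1 and 2.3.** We need two further results, which are proved in Sections 6 and 7 respectively.

**Proposition 5.4.** *We have $\displaystyle\nu(\mathrm d\mathbf t)=c_{m,\beta}\prod_{j=1}^r\frac{\mathrm dt_j}{\pi(1+t_j^2)}$.*

**Proposition 5.5.** *The function $W=\frac MKV^*GV$ is admissible, with $\varrho$ given by (1.5) and $\zeta=(\phi-1)_+$.*

*Proof of Theorem 2.1.* By Lemma 3.4 and Proposition 5.3(i), with probability tending to one $\mathcal C$ lies in finitely many slices $\{x\}\times\mathcal D^r$. All but $o_{\mathbb P}(K)$ of these slices lie over regular roots, and are therefore finite. The others contribute at most $C_0$ components each.

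By Propositions 5.3–5.5, the pairs $(x,\mathbf t)$ over the regular roots, each with weight $1/K$, converge weakly in probability to a measure of mass $c_{m,\beta}$. Under the normalized limit, $x$ has density $\varrho$, and the $t_j$ are conditionally independent Cauchy variables with parameter $w(x)=\lim\frac MKs(x+i0)$.

The relation (3.6) between $t_j$ and $d_j$ is a real Möbius transformation. By (3.1), its limit maps $w(x)$ to $e^{i\vartheta}$. It therefore maps the Cauchy law with parameter $w(x)$ to $p_x$. The poles of this transformation and the boundary of $\mathcal D^r$ are null sets for the limit, so the convergence follows.

It remains to prove (2.2). For $m=2$ we have $\|I_2\|=\sqrt2$. The traceless part of $\mathbf g\mathbf g^*$ has norm $|\mathbf g|^2/\sqrt2$, whose mean is $\sqrt2$, and an independent uniformly distributed direction. The mean absolute determinant of independent uniform unit vectors is $2/\pi$ in $\mathbb R^2$ and $\pi/8$ in $\mathbb R^3$. Thus $\mathbb EJ=4\sqrt2/\pi$ for $\beta=1$, and $\mathbb EJ=\pi/2$ for $\beta=2$. Finally, $\delta_{2,1}=\pi/(6\sqrt2)$ and $\delta_{2,2}=\pi/6$. ∎

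*Proof of Theorem 2.3.* Take $m=r=2$ and $P(A)=A_{12}$. The polynomial in the theorem has the same nonzero roots as $F$. At a regular root, $\mathcal T(W(x))$ is the single point $(W_{11}(x),W_{22}(x))$. The claim follows from Proposition 5.3 with $h=1$, since $\ell=1$ and $\nu(\mathbb R^2)=2/3$. ∎

## 6. The circular ensembles and proof of Proposition 5.4

Let $\mathcal U$ be the manifold of $n\times n$ symmetric unitary ($\beta=1$) or unitary ($\beta=2$) matrices, with the Hilbert–Schmidt metric. Let $U$ be uniform on $\mathcal U$. Its eigenvectors form a Haar-distributed basis of $\mathbb F^n$. They are independent of the eigenangles, whose density is
$$
\frac1{Z_n}\prod_{a<b}|e^{i\theta_a}-e^{i\theta_b}|^\beta,\qquad Z_n=\frac{(2\pi)^n\Gamma_n}{\Gamma_1^n}.\tag{6.1}
$$
Set $\Phi=\operatorname{diag}(e^{i\varphi_1/2},\dots,e^{i\varphi_r/2},1,\dots,1)$. We call $(\theta,\boldsymbol\varphi)\in[0,2\pi)^{r+1}$ a *circular crossing* if $e^{i\theta}$ is an eigenvalue of $\Phi U\Phi$ with multiplicity at least $m$.

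**Lemma 6.1.** *The intensity measure of the circular crossings is uniform, with total mass $(c_{m,\beta}+o(1))n$. Almost surely, no circular crossing has $\theta\in\{\theta_1,\dots,\theta_n\}$.*

*Proof.* Let $\mathcal V\subset\mathcal U$ be the submanifold, of codimension $r+1$, on which the eigenvalue $1$ has multiplicity exactly $m$. Higher multiplicities have larger codimension, and almost surely do not occur. The circular crossings therefore correspond to the preimages of $U$ under
$$
(\theta,\boldsymbol\varphi,U_0)\longmapsto e^{i\theta}\Phi^{-1}U_0\Phi^{-1},\qquad U_0\in\mathcal V.\tag{6.2}
$$
The parameters $(\theta,\boldsymbol\varphi)$ act by isometries, so the Jacobian of (6.2) depends only on $U_0$.

Let $\mathcal E\subset\mathbb F^n$ be the eigenspace of $U_0$ for the eigenvalue $1$, and let $\mathbf p_j$ be the projection of the $j$-th coordinate vector onto $\mathcal E$. The normal space of $\mathcal V$ consists of the matrices $iA$ with $A$ self-adjoint on $\mathcal E$. The normal components of the derivatives of (6.2) in $\theta$ and $\varphi_j$ are $iI_{\mathcal E}$ and $-i\mathbf p_j\mathbf p_j^*$. Hence the Jacobian is $J(\mathbf p_1,\dots,\mathbf p_r)$. By the area formula, the intensity is the constant
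$$
\frac{\operatorname{vol}\mathcal V}{\operatorname{vol}\mathcal U}\ \mathbb EJ(\mathbf p_1,\dots,\mathbf p_r),\tag{6.3}
$$
where $\mathcal E$ is uniformly distributed. In a uniformly chosen orthonormal basis of $\mathcal E$, the vectors $\sqrt n\,\mathbf p_j$ converge, with all moments, to independent standard Gaussian vectors. So the expectation in (6.3) is asymptotic to $n^{-r}\mathbb EJ(\mathbf g_1,\dots,\mathbf g_r)$.

To compute the volume ratio, we use the normal coordinates $U_0e^{iA}$. The eigenvalues of $A$ are the $m$ small eigenangles. By Weyl's formula and Mehta's integral, Lebesgue measure on $\mathcal S_m$ induces on the unordered eigenvalues the density
$$
\omega_m\prod_{a<b}|\theta_a-\theta_b|^\beta,\qquad \omega_m=(2\pi)^{\beta m(m-1)/4}\prod_{j=1}^m\frac{\Gamma_1}{\Gamma_j}.
$$
We compare this with (6.1) as $A\to0$, and integrate over the other $n-m$ angles. These carry the additional weight $\prod_a|1-e^{i\theta_a}|^{\beta m}$. The Morris integral [17, Chapter 4] gives
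$$
\frac{\operatorname{vol}\mathcal V}{\operatorname{vol}\mathcal U}=\frac1{\omega_m}\binom nm\frac{Z_{n-m}}{Z_n}\prod_{j=0}^{n-m-1}\frac{\Gamma_j\Gamma_{j+2m}}{\Gamma_{j+m}^2}.\tag{6.4}
$$
The product telescopes to
$$
\prod_{j=0}^{m-1}\frac{\Gamma_j\,\Gamma_{n+j}}{\Gamma_{j+m}\,\Gamma_{n-m+j}}\ \sim\ \Big(\frac{\beta n}2\Big)^{\beta m^2/2}\prod_{j=0}^{m-1}\frac{\Gamma_j}{\Gamma_{j+m}}.
$$
Moreover, $Z_{n-m}/Z_n\sim(2\pi)^{-m}\Gamma_1^m(\beta n/2)^{-\beta m/2}$. Thus (6.4) is asymptotic to $\delta_{m,\beta}(n/2\pi)^{r+1}$. Multiplying (6.3) by $(2\pi)^{r+1}$ gives the first claim.

Since $r\ge m$, the matrix $\sum_j\mathbf p_j\mathbf p_j^*$ is positive definite on $\mathcal E$ for almost every $U_0$. For such $U_0$, first-order perturbation theory shows that the analytic function $\boldsymbol\varphi\mapsto\det(\Phi^{-1}U_0\Phi^{-1}-1)$ is not identically zero. Its zero set therefore contributes nothing to the area formula. This gives the second claim. ∎

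*Proof of Proposition 5.4.* Set $\lambda_a=\tan(\theta_a/2)$, and let $\mathbf q_a/\sqrt n$ consist of the first $r$ coordinates of the $a$-th eigenvector of $U$. Define $W$ by (3.4) with $Z=0$. Then $\frac1n\sum_a\mathbf q_a\mathbf q_a^*=I_r$, the rescaled eigenangles converge to $\mathrm{Sine}_\beta$, and finitely many rescaled entries of a Haar matrix are asymptotically independent Gaussians. So $W$ is admissible, with $\varrho$ the standard Cauchy density and $w(x)=(i-x)/(1+x^2)$.

The matrix $\Phi U\Phi$ is similar to $U+(\Phi^2-1)U$. Suppose that $\theta\notin\{0,\pi,\theta_1,\dots,\theta_n\}$ and that all $\varphi_j\ne0$. By Schur's formula, the multiplicity of $e^{i\theta}$ is the corank of
$$
\operatorname{diag}\Big(\cot\frac{\varphi_j}2\Big)+\frac1n\sum_a\mathbf q_a\mathbf q_a^*\cot\frac{\theta_a-\theta}2=\operatorname{diag}\Big(\cot\frac{\varphi_j}2\Big)+x+(1+x^2)W(x),
$$
where $x=\tan(\theta/2)$. By Lemma 6.1, the excluded parameters almost surely carry no circular crossing. Hence circular crossings correspond to pairs $(x,\mathbf t)$ with $\mathbf t\in\mathcal T(W(x))$, through
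$$
t_j=\operatorname{Re}w(x)-\operatorname{Im}w(x)\cot(\varphi_j/2).
$$
For bounded continuous $h$ on $\mathbb R^r$, Proposition 5.3 now gives
$$
\frac1n\sum_{(\theta,\boldsymbol\varphi)}h\Big(-\cot\frac{\varphi_1}2,\dots,-\cot\frac{\varphi_r}2\Big)\ \longrightarrow\ \int h\,\mathrm d\nu\tag{6.5}
$$
in probability, where the sum is over the circular crossings.

For fixed $x$, the matrix $W(x)$ is a corner of the resolvent of a random matrix that has a density on $\mathcal S_n$. So $W(x)$ has a density, and $F\not\equiv0$ almost surely. The left-hand side of (6.5) is therefore bounded by $C_0\ell(1+r/n)\|h\|_\infty$. We may thus take expectations in (6.5), and Lemma 6.1 concludes the proof. ∎

## 7. The eigenvectors of $H$ in the bulk and proof of Proposition 5.5

Condition (A1) is trivial for $\phi<1$. For $\phi>1$, it follows by integrating the estimate of Theorem 3.1(i) over a small circle around the origin. By Theorem 3.1(iii), this circle encloses no nontrivial eigenvalue, with high probability.

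To prove (A2), we may restrict $E$ to a compact interval $I\subset(\gamma_-,\gamma_+)$. We first make a few columns of $X$ Gaussian. These columns mix many eigenvectors of the remaining matrix, with independent random signs, and the central limit theorem then applies.

**7.1. Replacing a few columns.** Let $k=\lfloor N^{1/4}\rfloor$. We claim that it suffices to prove (A2) when the last $k$ columns of $X$ are Gaussian. This is a Green function comparison in the sense of [16]. Consider
$$
\begin{pmatrix}-z&X\\X^*&-1\end{pmatrix}^{-1}=\begin{pmatrix}G&GX\\X^*G&z(X^*X-z)^{-1}\end{pmatrix},\tag{7.1}
$$
where $\operatorname{Im}z\asymp N^{-1}$ and $\operatorname{Re}z$ is near $I$. By the singular value decomposition and Theorem 3.1(ii) and (iii), its entries in deterministic directions are $O_\prec(1)$. By a resolvent expansion, this remains true, uniformly, when one entry of $X$ is changed by $O_\prec(N^{-1/2})$.

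Hence the first three derivatives of $V^*GV$ and $N^{-1}\operatorname{Tr}G$ in one entry of $X$ are $O_\prec(1)$. Take a smooth function, with bounded derivatives, of these quantities at finitely many such $z$. Replace the $Mk$ entries one at a time. Since two moments match, the expectation changes by at most $MkN^{-3/2+\varepsilon}=o(1)$.

The imaginary parts of these quantities give the Poisson integrals of the two measures in $\Xi_n$, up to deterministic factors and an error $O(1/N)$ from the trivial eigenvalues. Any continuous compactly supported function $\psi$ can be approximated by linear combinations of Poisson kernels in the norm $\sup_\xi(1+\xi^2)|\psi(\xi)|$. The error of this approximation is controlled by (5.1) with $R=0$. This proves the claim.

From now on the last columns $\mathbf y_1,\dots,\mathbf y_k$ are Gaussian. We write
$$
H_j=H_0+\sum_{i\le j}\mathbf y_i\mathbf y_i^*,\qquad G_j=(H_j-z)^{-1},
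$$
so that $H_k=H$.

**7.2. An estimate on overlaps.** We bound overlaps by a trace of two resolvents, as in [13]. We estimate this trace along a discrete characteristic; compare [27].

**Lemma 7.1.** *Let $B$ be self-adjoint and independent of $(E,\mathbf y_1,\dots,\mathbf y_k)$, jointly with $H_0$. Suppose that $\|B\|\le M$, that $\|B\|\prec1$, and that*
$$
\operatorname{Tr}BG_0(z)\prec N(N\eta)^{-1/2}\tag{7.2}
$$
*for $\operatorname{Re}z$ near $I$ and $N^{-6/7}\le\eta=\operatorname{Im}z\le1$. Then for fixed $R$ and large $N$,*
$$
\mathbb E\ \mathbf 1(E\in I)\sum_{|\xi_a|,|\xi_b|\le R}|\langle\boldsymbol\zeta_b,B\boldsymbol\zeta_a\rangle|^2\le N^{-1/13}.
$$

*Proof.* Fix $E_0\in I$ and set $\delta=-1/(N+Ms(E_0+i0))$. Then $\operatorname{Im}\delta\asymp|\delta|\asymp N^{-1}$. We consider $z$ with $|z-E_0|\le Ck/N$ and $L=N\eta\ge N^{1/6}/2$.

Theorem 3.1 applies to each $H_j$, since removing $k$ columns changes $s$ by only $O(k/N)$. In particular, $\operatorname{Tr}G_jG_j^*\prec N/\eta$. Let $A$ be a product of $p$ factors $G_j$ or $G_j^*$ and a bounded number of factors $B$. Write $\mathbf y=\mathbf y_{j+1}$. Concentration of Gaussian quadratic forms gives
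$$
\mathbf y^*A\mathbf y=\frac1N\operatorname{Tr}A+O_\prec(\eta^{1-p}L^{-1/2}),\qquad \frac1N\operatorname{Tr}A\prec\eta^{1-p}\quad(p\ge2).\tag{7.3}
$$
Using the first estimate with $A=G_j$, we obtain
$$
\begin{aligned}
G_{j+1}(z)&=G_j-\frac{G_j\mathbf y\mathbf y^*G_j}{1+\mathbf y^*G_j\mathbf y}=G_j+N\delta\big(1+O_\prec(L^{-1/2})\big)G_j\mathbf y\mathbf y^*G_j,\\
G_j(z+\delta)&=G_j+\delta G_j^2+\delta^2G_j^2\,G_j(z+\delta).
\end{aligned}\tag{7.4}
$$
From (7.3) and (7.4) we get
$$
\operatorname{Tr}BG_{j+1}(z)=\operatorname{Tr}BG_j(z+\delta)+O_\prec(NL^{-3/2}).
$$
We iterate this down to $j=0$. At each step $L$ increases by an amount of order one, so the errors sum to $O_\prec(NL^{-1/2})$. Thus (7.2) holds for every $G_j$. Cauchy's formula and the identity $G_jG_j^*=\eta^{-1}\operatorname{Im}G_j$ then give
$$
\frac1N|\operatorname{Tr}BG_j^2|+\frac1N|\operatorname{Tr}BG_jG_j^*|\prec\eta^{-1}L^{-1/2}\qquad(L\ge N^{1/6}).\tag{7.5}
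$$

Now set $S_j(z)=\operatorname{Tr}\big[(B\operatorname{Im}G_j(z))^2\big]$, and insert (7.4). By (7.3), the first-order terms of $S_{j+1}(z)$ and $S_j(z+\delta)$ agree up to $O_\prec(\eta^{-2}L^{-1/2})$. The higher-order terms of $S_j(z+\delta)$ are $O_\prec(\eta^{-2}L^{-1})$.

The second-order terms of $S_{j+1}(z)$ are products of two forms $\mathbf y^*G'BG''\mathbf y$, with $G',G''\in\{G_j,G_j^*\}$. By (7.3) and (7.5), each such form is $O_\prec(\eta^{-1}L^{-1/2})$. Hence
$$
S_{j+1}(z)=S_j(z+\delta)+O_\prec(N^2L^{-5/2}).
$$
Moreover, $S_0(z+k\delta)\prec N^2/k$ by (7.3).

Taking $z=E_0+iN^{-5/6}$, so that $L=N^{1/6}$, we conclude that
$$
\sum_{|\lambda_a-E_0|,\,|\lambda_b-E_0|\le\eta}|\langle\boldsymbol\zeta_b,B\boldsymbol\zeta_a\rangle|^2\le4\eta^2S_k(z)\prec\frac{L^2}k+L^{1/2}\prec N^{1/12}.
$$
Now choose $O(N^{5/6})$ overlapping windows of this form, so that every pair of eigenvalues within $O(R/N)$ of a point of $I$ lies in one of them. A given pair satisfies $|\xi_a|,|\xi_b|\le R$ for a set of $E\in I$ of probability $O(1/N)$. The expectation is therefore at most $N^{\varepsilon+5/6+1/12-1}=N^{\varepsilon-1/12}$. ∎

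**7.3. Conclusion of the proof.** Let $\mathbf u_1,\dots,\mathbf u_M$ be an orthonormal eigenbasis of $H_0$, in which the trivial eigenvectors are chosen uniformly at random. Set
$$
\mathbf p_i=\sqrt M\,V^*\mathbf u_i,\qquad O_{ia}=\langle\mathbf u_i,\boldsymbol\zeta_a\rangle.
$$
Then $\mathbf q_a=\sum_iO_{ia}\mathbf p_i$. Moreover, $|\mathbf p_i|\prec1$ by Theorem 3.1(ii) and our choice of the trivial eigenvectors.

We apply Lemma 7.1 to two matrices of the form $B=\sum_ib_i\mathbf u_i\mathbf u_i^*$. First take $b_i=|\langle\mathbf e,\mathbf p_i\rangle|^2-1$ for a unit vector $\mathbf e\in\mathbb F^r$. Then
$$
\operatorname{Tr}BG_0=M\langle V\mathbf e,G_0V\mathbf e\rangle-\operatorname{Tr}G_0,
$$
so (7.2) follows from Theorem 3.1(i). By polarization,
$$
\sum_iO_{ia}\overline{O_{ib}}\,\mathbf p_i\mathbf p_i^*=\delta_{ab}I_r+o_{\mathbb P}(1),\tag{7.6}
$$
uniformly over $|\xi_a|,|\xi_b|\le R$.

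Next, take the $b_i$ to be independent random signs. Then (7.2) follows from Hoeffding's inequality. The average of $|\langle\boldsymbol\zeta_a,B\boldsymbol\zeta_a\rangle|^2$ over the signs is $\sum_i|O_{ia}|^4$. Therefore
$$
\sum_{|\xi_a|\le R}\ \sum_i|O_{ia}|^4|\mathbf p_i|^4=o_{\mathbb P}(1).\tag{7.7}
$$

Finally, let $\epsilon_1,\dots,\epsilon_M$ be independent and uniform on $\{\epsilon\in\mathbb F:|\epsilon|=1\}$, and set $T=\sum_i\epsilon_i\mathbf u_i\mathbf u_i^*$. This matrix commutes with $H_0$ and preserves the law of the Gaussian columns. Hence $THT^*$ has the same law as $H$. Its eigenvalues are those of $H$, and its marks are
$$
\sum_i\epsilon_iO_{ia}\mathbf p_i .
$$

Condition on everything except the $\epsilon_i$. The number of indices $a$ with $|\xi_a|\le R$ is tight. By (7.6), (7.7) and Lyapunov's central limit theorem, the conditional law of their marks approaches that of independent standard Gaussian vectors, in probability. Together with Theorem 3.2, this proves (A2), and hence Proposition 5.5. ∎

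## Appendix A. The density of the crossings for two real spikes

Let $\beta=1$ and $m=2$. By Theorem 2.1, the asymptotic number of crossings per unit area of $\mathcal D^2$ is $K$ times
$$
\Lambda(d_1,d_2)=\frac23\int\varrho(x)\,p_x(d_1)\,p_x(d_2)\,\mathrm dx .
$$
Set $d_0=-(\phi\wedge\phi^{-1})^{1/2}$. Then
$$
\varrho(x)\,|\mathrm dx|=\frac2\pi\,\frac{\sin^2\vartheta\,\mathrm d\vartheta}{|1-d_0e^{i\vartheta}|^2}.
$$
For $|d_0|,\dots,|d_3|<1$, the Askey–Wilson integral at $q=0$ reads
$$
\frac2\pi\int_0^\pi\frac{\sin^2\vartheta\,\mathrm d\vartheta}{\prod_{j=0}^3|1-d_je^{i\vartheta}|^2}=\frac{1-d_0d_1d_2d_3}{\prod_{i<j}(1-d_id_j)}.
$$
The coefficient of $d_3^2$ in $|1-d_3e^{i\vartheta}|^{-2}$ is $3-4\sin^2\vartheta$. Comparing coefficients, we find for $|d_1|,|d_2|<1$ that
$$
\Lambda(d_1,d_2)=\frac{3-e_1^2+e_2+e_1e_3}{6\pi^2\,(1-d_0d_1)(1-d_0d_2)(1-d_1d_2)},
$$
where $e_1,e_2,e_3$ are the elementary symmetric polynomials in $d_0,d_1,d_2$. The values for supercritical spikes follow from $\Lambda(d_1,d_2)=d_1^{-2}\Lambda(1/d_1,d_2)$ and the symmetry of $\Lambda$.

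## References

[1] M. Aizenman and S. Warzel, *On the ubiquity of the Cauchy distribution in spectral problems*, Probab. Theory Related Fields 163 (2015).

[2] J. Baik, G. Ben Arous and S. Péché, *Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices*, Ann. Probab. 33 (2005).

[3] Z. Bao, X. Ding, J. Wang and K. Wang, *Statistical inference for principal components of spiked covariance matrices*, Ann. Statist. 50 (2022).

[4] Z. Bao, D. Wang and Y. Zhu, *Eigenvector distribution of random matrices under critical finite-rank deformations*, arXiv:2605.30779.

[5] A. Bloemendal, L. Erdős, A. Knowles, H.-T. Yau and J. Yin, *Isotropic local laws for sample covariance and generalized Wigner matrices*, Electron. J. Probab. 19 (2014).

[6] A. Bloemendal, A. Knowles, H.-T. Yau and J. Yin, *On the principal components of sample covariance matrices*, Probab. Theory Related Fields 164 (2016); arXiv:1404.0788.

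[7] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[8] P. Bourgade and H.-T. Yau, *The eigenvector moment flow and local quantum unique ergodicity*, Comm. Math. Phys. 350 (2017).

[9] P. Breiding, K. Kozhasov and A. Lerario, *On the geometry of the set of symmetric matrices with repeated eigenvalues*, Arnold Math. J. 4 (2018).

[10] P. W. Brouwer, *Generalized circular ensemble of scattering matrices for a chaotic cavity with nonideal leads*, Phys. Rev. B 51 (1995).

[11] P. W. Brouwer, K. M. Frahm and C. W. J. Beenakker, *Quantum mechanical time-delay matrix in chaotic scattering*, Phys. Rev. Lett. 78 (1997).

[12] A. Carbery and J. Wright, *Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$*, Math. Res. Lett. 8 (2001).

[13] G. Cipolloni, L. Erdős and D. Schröder, *Eigenstate thermalization hypothesis for Wigner matrices*, Comm. Math. Phys. 388 (2021).

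[14] M. Drton, B. Sturmfels and S. Sullivant, *Algebraic factor analysis: tetrads, pentads and beyond*, Probab. Theory Related Fields 138 (2007).

[15] L. Erdős, B. Schlein, H.-T. Yau and J. Yin, *The local relaxation flow approach to universality of the local statistics for random matrices*, Ann. Inst. H. Poincaré Probab. Statist. 48 (2012).

[16] L. Erdős, H.-T. Yau and J. Yin, *Bulk universality for generalized Wigner matrices*, Probab. Theory Related Fields 154 (2012).

[17] P. J. Forrester, *Log-Gases and Random Matrices*, Princeton University Press, 2010.

[18] T. Grøsfjeld, B. Shapiro and K. Zarembo, *Level crossing in random matrices. II. Random perturbation of a random matrix*, arXiv:1806.08732.

[19] S. Jacquot and B. Valkó, *Bulk scaling limit of the Laguerre ensemble*, Electron. J. Probab. 16 (2011).

[20] J. Marcinek and H.-T. Yau, *High dimensional normality of noisy eigenvectors*, Comm. Math. Phys. 395 (2022).

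[21] J. Najnudel and B. Virág, *The bead process for beta ensembles*, Probab. Theory Related Fields 179 (2021).

[22] N. S. Pillai and J. Yin, *Universality of covariance matrices*, Ann. Appl. Probab. 24 (2014).

[23] B. Shapiro, *Level crossing in random matrices. III. Analogs of Girko's circular and Wigner's semicircle laws*, arXiv:2604.25785.

[24] B. Shapiro and K. Zarembo, *Level crossing in random matrices. I. Random perturbation of a fixed matrix*, arXiv:1603.03307.

[25] O. Swartzberg, M. Kieburg, M. Wilkinson, T. Guhr and O. Gat, *Density of zero-energy conical intersections in chiral random-matrix fields*, arXiv:2612.09462.

[26] J. von Neumann and E. Wigner, *Über das Verhalten von Eigenwerten bei adiabatischen Prozessen*, Phys. Z. 30 (1929).

[27] P. von Soosten and S. Warzel, *Random characteristics for Wigner matrices*, Electron. Commun. Probab. 24 (2019).

[28] P. N. Walker and M. Wilkinson, *Universal fluctuations of Chern integers*, Phys. Rev. Lett. 74 (1995).

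[29] M. Wilkinson and E. J. Austin, *Densities of degeneracies and near-degeneracies*, Phys. Rev. A 47 (1993).
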